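\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A short proof of consistency and asymptotic normality in the weighted $p_0$ model with a differentially private bi-degree sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted $p_0$ model describes directed networks whose edges take finitely many values. Wang, Zhang, Luo, Ouyang and Wang (2020) showed that the moment estimator computed from a differentially private bi-degree sequence is consistent and asymptotically normal. Their argument rests on a convergence theorem for Newton iterates and an entrywise approximation to the inverse of the Fisher information matrix. In this paper, we prove both results without these tools. One elementary lemma shows that an approximate solution of the moment equations lies close to an exact one. Used at the true parameter, it gives existence and consistency. Used at an explicit correction of the true parameter, it gives asymptotic normality. The proof is self-contained, and it yields a faster rate under weaker conditions.
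\end{abstract}

\section{Introduction}

In a directed network, individuals differ in how many ties they send and receive. \cite{HL1981} modeled this variation by giving each node two parameters. Without the reciprocity parameter, their model is known as the $p_0$ model. Its dimension grows with the network, so classical likelihood theory does not apply. For the undirected version, \cite{CDS2011} obtained consistency by a contraction argument and \cite{YX2013} obtained asymptotic normality. \cite{YLZ2016} treated the directed model, and \cite{ZCQY2016} allowed finitely many edge weights.

When ties are confidential, the degrees can be published with added noise so as to satisfy differential privacy [\cite{DMNS2006}]. Inference from such a release was studied by \cite{KS2016} for undirected graphs and by \cite{Yan2021} for binary directed graphs. \cite{WZLOW2020} proved consistency and asymptotic normality of the private moment estimator in the weighted $p_0$ model. Their two theorems are the subject of this paper.

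Their proof imports three results from \cite{YLZ2016}: an entrywise bound on the error of an approximate inverse of the Fisher information matrix, a convergence theorem for Newton iterates, and a covariance bound for the remainder. It also needs Lipschitz bounds for the Jacobian and sub-exponential concentration for the noise. \cite{PHL2022} followed this route for a wider class of models. Other work on degree models uses the Newton--Kantorovich theorem, again with an approximate inverse [e.g., \cite{WZY2022}].

We replace these tools by one deterministic statement, Lemma~\ref{lem:stable}, and use it twice. To prove it, we minimize the objective function over a cube and bound the range of the minimizer in three steps: from the maximum to the larger of two medians, between the medians, and from the smaller median to the minimum. The range turns out to be less than the side of the cube. The constraint is therefore inactive, and existence follows together with the error bound. We never analyze an inverse information matrix or an iteration. The only limit and tail results we quote are the inequalities of Markov and Hoeffding and Lyapunov's central limit theorem.

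Several of the ideas have precedents. Level sets of the estimation error were used for paired comparisons by \cite{SY1999} and \cite{HXC2023}. The closest argument we know is that of \cite{YM2026}, who control the level sets above and below a median in the Bradley--Terry model on a general graph. They pass through $O(\log n)$ levels and establish existence separately. The linear term in our expansion is that of \cite{YLZ2016} and \cite{Yan2021}, and \cite{GSZ2023} derived a similar expansion in the Bradley--Terry model by a leave-one-out analysis. Comparing an estimator with a one-step approximation is a classical device [see \cite{HLX2026} for a recent use]. Our contribution is the three-step bound with existence built in, and the observation that its second application gives the limiting distribution.

We proceed as follows. Section~\ref{sec:model} recalls the model and the notion of privacy. Section~\ref{sec:results} states the theorems and checks that they contain those of \cite{WZLOW2020}. Section~\ref{sec:discussion} offers some comments, and Section~\ref{sec:proofs} gives the proofs.

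\section{Model and differential privacy}
\label{sec:model}

\subsection{The weighted $p_0$ model}

Fix an integer $q\ge2$ and let $n\ge4$. The edge weights $a_{i,j}$, $1\le i\ne j\le n$, are independent, with
\[
\P(a_{i,j}=a)=\exp\{a(\alpha_i+\beta_j)-\psi(\alpha_i+\beta_j)\},\quad a=0,\ldots,q-1,
\qquad \psi(t)=\log\sum_{a=0}^{q-1}e^{at}.
\]
We write $\theta=(\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_n)^\top$ and identify the model by $\theta_{2n}=\beta_n=0$. The true value is $\theta^*$, and $Q_n=\|\theta^*\|_\infty$. The out-degrees are $d_i^+=\sum_{j\ne i}a_{i,j}$, the in-degrees are $d_j^-=\sum_{i\ne j}a_{i,j}$, and $d=(d_1^+,\ldots,d_n^+,d_1^-,\ldots,d_n^-)^\top$.

Put $\mu=\psi'$. Then $\mu(t)$, $\mu'(t)$ and $\mu''(t)$ are the mean, variance and third central moment of a weight with parameter $t$, and
\begin{equation}\label{eq:mu}
q^{-2}e^{-|t|}\le\mu'(t)\le q^2,\qquad |\mu''(t)|\le q^3 .
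\end{equation}
The upper bounds hold because the weight lies in $[0,q]$. For the lower bound, let $\pi_a$ be the probability of the value $a$. If $t\le0$, then $\pi_0\ge1/q$, so $\mu'(t)=\sum_{a<b}(b-a)^2\pi_a\pi_b\ge\pi_0\pi_1=e^t\pi_0^2\ge q^{-2}e^t$. The reflection $a\mapsto q-1-a$ shows that $\mu'$ is even.

It is convenient to treat out-degrees and in-degrees alike. Let $H$ be the bipartite graph with sides $\{1,\ldots,n\}$ and $\{n+1,\ldots,2n\}$, in which $i$ is joined to $n+j$ whenever $i\ne j$. This graph is connected, and its edges correspond to the weights $a_{i,j}$. We denote adjacency by $\sim$, and set $\sigma_i=1$ on the first side and $\sigma_i=-1$ on the second. For $\theta\in\R^{2n}$, define
\[
F_i(\theta)=\sum_{j\sim i}\mu(\theta_i+\theta_j),\qquad i=1,\ldots,2n .
\]
Then $\E d=F(\theta^*)$ and $\sigma^\top d=0$. Moreover, for all $\theta\in\R^{2n}$ and $c\in\R$,
\begin{equation}\label{eq:inv}
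\sigma^\top F(\theta)=0,\qquad F(\theta+c\sigma)=F(\theta).
\end{equation}

\subsection{Differential privacy}

A random release is \emph{$\epsilon$-edge differentially private} if altering the weight of one edge multiplies the probability of any output by at most $e^\epsilon$. Any function of such a release has the same property. The noise used below has the discrete Laplace distribution
\begin{equation}\label{eq:laplace}
\P(X=x)=\frac{1-\lambda}{1+\lambda}\lambda^{|x|},\quad x\in\mathbb{Z},\qquad \lambda=e^{-\epsilon/(2(q-1))},
\end{equation}
where $\epsilon$ may depend on $n$. Put $\nu=2\lambda/(1-\lambda)^2$ and $\kappa=4(q-1)^2/\epsilon$. Summing two geometric series gives $\E\exp(\mathrm{i}tX)=\{1+\nu(1-\cos t)\}^{-1}$. Expanding at $t=0$, and using $\sinh x\ge x$ for $x\ge0$, we get
\begin{equation}\label{eq:moments}
\E X=0,\qquad \E X^2=\nu=\frac{1}{2\sinh^2\{\epsilon/(4(q-1))\}}\le\kappa^2,\qquad \E X^4=\nu+6\nu^2 .
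\end{equation}

\section{Main Results}
\label{sec:results}

\subsection{A differentially private bi-degree sequence}

The published values are $z_i^+=d_i^++e_i^+$ and $z_i^-=d_i^-+e_i^-$, $i=1,\ldots,n$. The $2n$ noise variables follow \eqref{eq:laplace} and are independent of each other and of the graph. One edge changes $d$ by at most $2(q-1)$ in the $\ell_1$-norm, and $\lambda^{-2(q-1)}=e^\epsilon$. Hence the release is $\epsilon$-edge differentially private.

\subsection{Estimation in the weighted $p_0$ model}

Let $g=(d_1^+,\ldots,d_n^+,d_1^-,\ldots,d_{n-1}^-)^\top$, and let $\tilde g=(z_1^+,\ldots,z_n^+,z_1^-,\ldots,z_{n-1}^-)^\top$ be its noisy version. The estimator $\widehat\theta$ of \cite{WZLOW2020} solves
\begin{equation}\label{eq:moment}
F_i(\theta)=\tilde g_i,\quad i=1,\ldots,2n-1,\qquad \theta_{2n}=0 .
\end{equation}
We extend $\tilde g$ to a vector $y\in\R^{2n}$ by setting $y_{2n}=\sum_{i<2n}\sigma_i\tilde g_i$, so that $\sigma^\top y=0$. By \eqref{eq:inv}, the system \eqref{eq:moment} is equivalent to
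\begin{equation}\label{eq:full}
F(\theta)=y,\qquad \theta_{2n}=0 .
\end{equation}
Write $y_i=d_i+e_i$. Then $e_1,\ldots,e_{2n-1}$ are the original noise variables, while
\[
e_{2n}=\sum_{i=1}^ne_i^+-\sum_{i=1}^{n-1}e_i^-,\qquad s_n^2:=\Var(e_{2n})=(2n-1)\nu .
\]

\subsection{Asymptotic properties of the estimator}

Constants in $O(\cdot)$ and $O_p(\cdot)$ may depend on $q$. We put
\[
\tau_n=(\log n)^{1/2}+\kappa,\qquad r_n=n^{-1/2}\tau_ne^{2Q_n}.
\]

\begin{theorem}\label{thm:con}
If $r_n\to0$, then $\widehat\theta$ exists with probability tending to one, and
\[
\|\widehat\theta-\theta^*\|_\infty=O_p(r_n)=o_p(1).
\]
The system \eqref{eq:moment} never has more than one solution.
\end{theorem}

\begin{remark}
Theorem 1 of \cite{WZLOW2020} asserts that $\|\widehat\theta-\theta^*\|_\infty=O_p(\bar r_n)=o_p(1)$, where $\bar r_n=(1+\kappa)e^{6Q_n}(\log n/n)^{1/2}$. Since $r_n\le\bar r_n$, Theorem~\ref{thm:con} gives this conclusion whenever $\bar r_n\to0$. In particular, it covers the condition $(1+\kappa)e^{12Q_n}=o((n/\log n)^{1/2})$ used in their proof. Their printed hypothesis has $\epsilon^{-1}$ in place of $1+\kappa$, which is equivalent when $\epsilon$ is bounded. For unbounded $\epsilon$, the factor $1+\kappa$ is the correct reading. Indeed, take $\alpha_i^*=-3\log n$, $\beta_j^*=0$ and $\epsilon=n^{36}$. Then $\epsilon^{-1}e^{12Q_n}=1$, but $\tilde g=0$ with probability tending to one, and in that case \eqref{eq:moment} has no solution.
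\end{remark}

To describe the limiting distribution, let $v_{i,j}=\mu'(\theta_i^*+\theta_j^*)$ for $i\sim j$, and let $v_{i,i}=\sum_{j\sim i}v_{i,j}=\Var(d_i)$ for $i=1,\ldots,2n$. By \eqref{eq:mu},
\begin{equation}\label{eq:v}
0<v_{i,j}\le q^2\quad(i\sim j),\qquad (n-1)q^{-2}e^{-2Q_n}\le v_{i,i}\le nq^2 .
\end{equation}
The matrix $S=(s_{i,j})$ of \cite{YLZ2016} is given by
\[
s_{i,j}=\frac{\delta_{i,j}}{v_{i,i}}+\frac{\sigma_i\sigma_j}{v_{2n,2n}},\qquad i,j=1,\ldots,2n-1,
\]
where $\delta_{i,j}$ is the Kronecker delta. For fixed $k<n$, let $S_k$ be its upper left $k\times k$ block, let $\mathbf 1_k$ be the vector of $k$ ones, and put
\[
\Sigma_k=\mathrm{diag}\Big(\frac1{v_{1,1}},\ldots,\frac1{v_{k,k}}\Big)+\Big(\frac1{v_{2n,2n}}+\frac{s_n^2}{v_{2n,2n}^2}\Big)\mathbf 1_k\mathbf 1_k^\top .
\]

\begin{theorem}\label{thm:clt}
Suppose that $(\log n+\kappa^2)e^{6Q_n}=o(n^{1/2})$. Then
\begin{equation}\label{eq:expansion}
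\max_{i<2n}\big|\widehat\theta_i-\theta_i^*-[S(\tilde g-\E g)]_i\big|=O_p(e^{2Q_n}r_n^2)=o_p(n^{-1/2}).
\end{equation}
Fix $k\ge1$, and let $T_n$ consist of the first $k$ coordinates of $\widehat\theta-\theta^*$.\\
(i) If $s_n^2/v_{2n,2n}\to0$, then $S_k^{-1/2}T_n\xrightarrow{d}N(0,I_k)$.\\
(ii) With no condition on $s_n^2/v_{2n,2n}$, we have $\Sigma_k^{-1/2}T_n\xrightarrow{d}N(0,I_k)$.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{WZLOW2020} assumes $(1+\kappa)^2e^{18Q_n}=o((n/\log n)^{1/2})$. This gives $\kappa^2e^{6Q_n}=o(n^{1/2})$ and $e^{6Q_n}=o(n^{1/6})$, and hence our hypothesis. Their part (i) also assumes $\kappa(\log n)^{1/2}e^{2Q_n}\to0$, which implies $s_n^2/v_{2n,2n}=O(\kappa^2e^{2Q_n})\to0$ by \eqref{eq:moments} and \eqref{eq:v}. Their part (ii) also assumes that $s_n/v_{2n,2n}^{1/2}$ converges, which we do not need. Thus Theorem~\ref{thm:clt} contains both parts.
\end{remark}

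\section{Discussion}
\label{sec:discussion}

Both theorems come from one bound on the distance between an approximate and an exact solution. That bound uses only a lower bound on $\mu'$ and the fact that $H$ is nearly complete. The noise enters only through the moments in \eqref{eq:moments}. For bounded $\kappa$, consistency holds when $e^{Q_n}=o((n/\log n)^{1/4})$, and asymptotic normality holds when $e^{Q_n}=o(n^{1/12}/(\log n)^{1/6})$. The corresponding ranges in \cite{WZLOW2020} are $o((n/\log n)^{1/24})$ and $o((n/\log n)^{1/36})$. We have chosen the shortest estimates at each step and do not claim that our exponents are optimal. Since the estimator is unchanged, we refer to that paper for simulations.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

\subsubsection{From an approximate solution to an exact one}

\begin{lemma}\label{lem:stable}
Let $\theta^0,y\in\R^{2n}$ with $\sigma^\top y=0$, and put
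\[
R=\|F(\theta^0)-y\|_\infty,\qquad m=q^{-2}e^{-2\|\theta^0\|_\infty-1}.
\]
If $24R<nm$, then there is $\theta\in\R^{2n}$ with $F(\theta)=y$, $\theta_{2n}=\theta^0_{2n}$ and $\|\theta-\theta^0\|_\infty\le24R/(nm)$.
\end{lemma}

\begin{proof}
For $u\in\R^{2n}$, put $\theta_i(u)=\theta_i^0+\sigma_iu_i$ and
\[
\Phi(u)=\sum_{\{i,j\}:\,i\sim j}\psi\big(\theta_i(u)+\theta_j(u)\big)-y^\top\theta(u),
\qquad\text{so that}\qquad \partial_i\Phi(u)=\sigma_i\{F_i(\theta(u))-y_i\}.
\]
For $i\sim j$, we have $\theta_i(u)+\theta_j(u)=\theta_i^0+\theta_j^0+\sigma_i(u_i-u_j)$. Since also $\sigma^\top y=0$, adding a constant to all coordinates of $u$ leaves $\Phi$ unchanged.

Let $u$ minimize $\Phi$ over the cube $[0,1]^{2n}$. The mean value theorem, applied once on each edge, and \eqref{eq:mu} give numbers $w_{i,j}=w_{j,i}\ge m$ such that
\[
\partial_i\Phi(u)=\sum_{j\sim i}w_{i,j}(u_i-u_j)+\sigma_i\{F_i(\theta^0)-y_i\}.
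\]
By minimality, $\partial_i\Phi(u)\le0$ if $u_i>0$, and $\partial_i\Phi(u)\ge0$ if $u_i<1$. Therefore
\begin{equation}\label{eq:kkt}
\sum_{j\sim i}w_{i,j}(u_i-u_j)\le R\ \text{ if }u_i>0,\qquad
\sum_{j\sim i}w_{i,j}(u_j-u_i)\le R\ \text{ if }u_i<1 .
\end{equation}
Choose a median of $u$ on each side of $H$, and call the two values $t_1\le t_2$. A vertex is adjacent to all but one vertex of the opposite side. So it has at least $n/2-1\ge n/4$ neighbors at which $u$ is at most the median of that side, and at least $n/4$ at which $u$ is at least that median.

If $\max u>t_2$, apply the first inequality of \eqref{eq:kkt} at a vertex attaining the maximum. All terms are nonnegative, and at least $n/4$ of them are at least $m(\max u-t_2)$. If $\min u<t_1$, use the second inequality in the same way at a vertex attaining the minimum. In all cases,
\[
\max u-t_2\le\frac{4R}{nm},\qquad t_1-\min u\le\frac{4R}{nm}.
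\]

If $t_2>t_1$, sum the first inequality of \eqref{eq:kkt} over $U=\{i:u_i\ge t_2\}$. The edges inside $U$ cancel, and every edge leaving $U$ contributes a positive term. The side with median $t_2$ has at least $n/2$ vertices in $U$, and each of them has at least $n/4$ neighbors with $u_j\le t_1$. Hence $(n^2/8)\,m(t_2-t_1)\le|U|R\le2nR$, that is,
\[
t_2-t_1\le\frac{16R}{nm}.
\]

Adding the three bounds gives $\max u-\min u\le24R/(nm)<1$. Thus a constant shift moves $u$ into the open cube, where it is still a minimizer and the gradient of $\Phi$ vanishes. By shift invariance, the gradient also vanishes at $u'=u-u_{2n}\mathbf 1_{2n}$. The vector $\theta=\theta(u')$ has the required properties.
\end{proof}

\subsubsection{Fluctuations of the noisy degrees}

Let $\xi=y-F(\theta^*)$, so that $\xi_i=(d_i-\E d_i)+e_i$ for $i=1,\ldots,2n$.

\begin{lemma}\label{lem:fluct}
For any nonrandom numbers $c_{i,j}\in[0,1]$,
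\[
\|\xi\|_\infty=O_p(n^{1/2}\tau_n),\qquad \max_i\Big|\sum_{j\sim i}c_{i,j}\xi_j\Big|=O_p(n\tau_n).
\]
\end{lemma}

\begin{proof}
Consider a sum of at most $N$ independent centered variables, each confined to an interval of length $q$. By the inequality of \cite{Hoeffding1963}, its absolute value exceeds $q(N\log n)^{1/2}$ with probability at most $2n^{-2}$. This applies to $d_i-\E d_i$ with $N=n$. It also applies to $\sum_{j\sim i}c_{i,j}(d_j-\E d_j)$ with $N=n^2$, because the neighbors of $i$ lie on one side of $H$, so their degrees involve disjoint sets of weights. A union bound over the $2n$ values of $i$ handles the contribution of the degrees.

For the noise, let $L^2=\sum_{j=1}^{2n}e_j^2$. Then $\E L^2=2s_n^2\le4n\kappa^2$, so $L=O_p(n^{1/2}\kappa)$ by Markov's inequality. It remains to note that $|e_i|\le L$ and $|\sum_{j\sim i}c_{i,j}e_j|\le n^{1/2}L$ for every $i$.
\end{proof}

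\subsection{Proof of Theorem \ref{thm:con}}

Apply Lemma~\ref{lem:stable} with $\theta^0=\theta^*$. Here $R=\|\xi\|_\infty$, so Lemma~\ref{lem:fluct} gives $R/(nm)=O_p(r_n)=o_p(1)$. With probability tending to one, \eqref{eq:full} therefore has a solution, and its distance from $\theta^*$ is $O_p(r_n)$.

If $\theta$ and $\theta'$ are two solutions, then
\[
0=(\theta-\theta')^\top\{F(\theta)-F(\theta')\}
=\sum_{\{i,j\}:\,i\sim j}(\theta_i+\theta_j-\theta_i'-\theta_j')\{\mu(\theta_i+\theta_j)-\mu(\theta_i'+\theta_j')\}.
\]
As $\mu$ is strictly increasing, $\theta_i+\theta_j=\theta_i'+\theta_j'$ on every edge. Since $H$ is connected and $\theta_{2n}=\theta'_{2n}$, it follows that $\theta=\theta'$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

\emph{The expansion.} The hypothesis says that $e^{2Q_n}r_n^2=o(n^{-1/2})$. In particular, $r_n\to0$, and $\min_iv_{i,i}\to\infty$ by \eqref{eq:v}. Put
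\[
h_i=\xi_i/v_{i,i},\quad i=1,\ldots,2n,\qquad \theta^0=\theta^*+h+h_{2n}\sigma .
\]
Then $\theta^0_{2n}=0$. Since $\sigma^\top\xi=0$, we have $\xi_{2n}=\sum_{j<2n}\sigma_j\xi_j$, and so $\theta_i^0-\theta_i^*=[S(\tilde g-\E g)]_i$ for $i<2n$. By \eqref{eq:v} and Lemma~\ref{lem:fluct}, $\|h\|_\infty=O_p(r_n)$.

By \eqref{eq:inv}, $F(\theta^0)=F(\theta^*+h)$. Taylor's formula and \eqref{eq:mu} now give
\[
F_i(\theta^0)-y_i=\sum_{j\sim i}v_{i,j}(h_i+h_j)-\xi_i+\rho_i
=\sum_{j\sim i}\frac{v_{i,j}}{v_{j,j}}\,\xi_j+\rho_i,\qquad |\rho_i|\le2q^3n\|h\|_\infty^2 .
\]
The coefficients $v_{i,j}/v_{j,j}$ are nonrandom and lie between $0$ and $q^4e^{2Q_n}/(n-1)$. By Lemma~\ref{lem:fluct}, the last sum is $O_p(e^{2Q_n}\tau_n)=O_p(n^{1/2}r_n)$, uniformly in $i$. Since $n^{1/2}r_n\ge1$, we obtain
\[
\|F(\theta^0)-y\|_\infty=O_p(nr_n^2).
\]
Lemma~\ref{lem:stable} is deterministic, so we may apply it at the random point $\theta^0$. We have $\|\theta^0\|_\infty\le Q_n+o_p(1)$, and hence $R/(nm)=O_p(e^{2Q_n}r_n^2)=o_p(1)$. With probability tending to one, the lemma provides a solution of \eqref{eq:full}, which equals $\widehat\theta$ by uniqueness. Thus $\|\widehat\theta-\theta^0\|_\infty=O_p(e^{2Q_n}r_n^2)$, which is \eqref{eq:expansion}.

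\medskip
\noindent\emph{The limiting distribution.} Let $b_n^2=\Var(\xi_{2n})=v_{2n,2n}+s_n^2$, and define
\[
W_n=\Big(\frac{\xi_1}{v_{1,1}^{1/2}},\ldots,\frac{\xi_k}{v_{k,k}^{1/2}},\frac{\xi_{2n}}{b_n}\Big)^\top,\qquad
B_n=\Big[\,\mathrm{diag}\big(v_{1,1}^{-1/2},\ldots,v_{k,k}^{-1/2}\big),\ \frac{b_n}{v_{2n,2n}}\mathbf 1_k\Big].
\]
Then $B_nB_n^\top=\Sigma_k$, and \eqref{eq:expansion} gives $T_n=B_nW_n+o_p(n^{-1/2})$.

For each $i\le k$, remove the terms $e_i$ and $a_{i,n}-\E a_{i,n}$ from $\xi_i$. This changes $W_n$ by $o_p(1)$, because $(\nu+q^2)/v_{i,i}=O(r_n^2)$. The $k+1$ coordinates are now independent. Each is a sum of independent centered variables, and its variance tends to one. The fourth moments of the summands add up to at most $q^2/v_{i,i}$ in coordinate $i\le k$. In the last coordinate, by \eqref{eq:moments}, they add up to at most
\[
\frac{q^2v_{2n,2n}+(2n-1)(\nu+6\nu^2)}{b_n^4}\le\frac{q^2}{b_n^2}+\frac6{2n-1}.
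\]
These bounds tend to zero, so Lyapunov's theorem gives $W_n\xrightarrow{d}N(0,I_{k+1})$.

Let $\Gamma_n=S_k$ in case (i) and $\Gamma_n=\Sigma_k$ in case (ii), and put $C_n=\Gamma_n^{-1/2}B_n$. In the positive semidefinite order,
\[
(nq^2)^{-1}I_k\preceq S_k\preceq\Sigma_k\preceq(1+s_n^2/v_{2n,2n})S_k .
\]
In both cases, therefore, $\Gamma_n^{-1/2}T_n=C_nW_n+o_p(1)$ and $C_nC_n^\top\to I_k$. Every subsequence of the nonrandom matrices $C_n$ has a further subsequence converging to some $C$ with $CC^\top=I_k$, and along it $C_nW_n\xrightarrow{d}N(0,I_k)$. Hence the whole sequence has this limit. \qed

\end{document}
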